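\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\Dc}{\mathcal{D}_c(k)}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Integration of infinitesimal laws and\\ semicircular summands of free convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

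\begin{abstract}
The free cumulants of an infinitesimal law have the form $r+\hbar r'$, where $\hbar^2=0$. We ask when $\hbar$ can be replaced by a small positive number so that the result is the distribution of a $k$-tuple of bounded self-adjoint operators. This is possible for all hermitian $r'$ of faster than exponential decay exactly when the underlying law has a non-degenerate semicircular summand.

We prove that free convolution powers create such summands. If the law $\mu$ of a bounded tuple has finite free Fisher information matrix $I(\mu)$, then for every $t>1$ the law $\mu^{\boxplus t}$ has a semicircular summand of covariance $(\sqrt t-1)^2I(\mu)^{-1}$. The constant is optimal for every $t$ and $k$. Neither traciality nor proximity to the semicircular law is assumed. It follows that maximal non-microstates free entropy dimension of $\mu$ already forces a semicircular summand in every $\mu^{\boxplus t}$ with $t>1$. Hence maximal dimension, finite non-microstates entropy, finite Fisher information and the existence of a semicircular summand share one critical time along a free convolution semigroup.

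As an application we study the infinitesimal Boolean Bercovici--Pata map at the level of positive laws. We determine its range and show that, in general, it misses some infinitely divisible infinitesimal laws.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Infinitesimal free probability \cite{BGN,BS,FN} deals with pairs $\tilde\mu=(\mu,\mu')$, in which $\mu$ is a non-commutative distribution and $\mu'$ is thought of as a derivative at $\mu$. Its formulas are those of ordinary free probability with scalars in the algebra $\mathbb G=\cc[\hbar]/(\hbar^2)$. In particular, the free cumulants of $\tilde\mu$ take the form $r+\hbar r'$. Celestino, Ebrahimi-Fard and Perales \cite{CEP} carried the relations among free, Boolean and monotone cumulants over to this setting. They also defined infinitesimal convolution powers and an infinitesimal version $\tilde\bb$ of the Boolean Bercovici--Pata bijection $\bb$ of Belinschi and Nica \cite{BN}.

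These constructions are algebraic, whereas the theorem of Belinschi and Nica is about positivity. It concerns the set $\Dc$ of joint distributions of $k$ self-adjoint elements in a $C^*$-probability space, and says that $\bb$ maps this set onto its freely infinitely divisible elements. To connect the two levels, one needs to know when the nilpotent $\hbar$ may be replaced by a real number. We call $\tilde\mu$ \textit{integrable} if $r+hr'$ are the free cumulants of a law in $\Dc$ for all small $h\geq0$.

The simplest non-trivial case is that of lowering the covariance. Let $\gamma_C$ be the centred semicircular law with covariance matrix $C$, and write $\gamma_\ep$ when $C=\ep 1_k$. We say that $\mu$ has a \textit{semicircular summand} if $\mu=\gamma_\ep\boxplus\nu$ with $\ep>0$ and $\nu\in\Dc$. This is a strong regularity property. In the tracial case it gives bounded conjugate variables \cite{Voi2} and, for $k\geq2$, a prime factor without Cartan subalgebras \cite{DI}.

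For $k=1$, Bercovici and Voiculescu \cite{BV} discovered that small analytic perturbations of the semicircular $R$-transform are again $R$-transforms. Further one-variable decomposition results appear in \cite{BG,CG,HMSU}. Belinschi and Bercovici \cite{BB} proved that the powers $\mu^{\boxplus t}$, $t>1$, regularize arbitrary measures on the line. In several variables it is known that free convolution \textit{preserves} regularity, by the free Stam inequality \cite{Voi2} and by the monotonicity theorem of Shlyakhtenko and Tao \cite{ST}. Our first result shows that it \textit{improves} regularity. The Fisher information matrix $I(\mu)$ is the Gram matrix of the conjugate variables (Definition \ref{def:fisher}).

\begin{theorem}
\label{thm:A}
Let $\mu\in\Dc$ have finite free Fisher information. For every real $t>1$ there is $\nu\in\Dc$ such that
$$
	\mu^{\boxplus t}=\gamma_C\boxplus\nu,\qquad C=(\sqrt t-1)^2\,I(\mu)^{-1}.
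$$
If $\mu$ is tracial, then so are $\gamma_C$ and $\nu$. There is no $k\geq1$ and no $t>1$ for which the statement remains true with a factor larger than $(\sqrt t-1)^2$.
\end{theorem}

There is no classical counterpart: the convolution powers of a compactly supported density never have a Gaussian factor.

The second result weakens the hypothesis considerably. Write $\Phi^*=\operatorname{Tr}I$, and let
$$
	\delta^\star(\mu)=k-\liminf_{\ep\to0}\ep\,\Phi^*(\mu\boxplus\gamma_\ep)
$$
be the free entropy dimension of Connes and Shlyakhtenko \cite{CS}. For tracial laws it dominates both the microstates dimension $\delta_0$ and the non-microstates dimension $\delta^*$. We call an infinitesimal law \textit{entire} if $r'$ is hermitian and decays faster than any exponential (Definition \ref{def:inf}).

\begin{theorem}
\label{thm:B}
Consider the following properties of a law $\mu\in\Dc$.
\begin{enumerate}
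\item[(a)] Every entire infinitesimal law $(\mu,\mu')$ is integrable.
\item[(b)] $\mu$ has a semicircular summand.
\item[(c)] $\Phi^*(\mu)<\infty$.
\item[(d)] $\int_0^1\Phi^*(\mu\boxplus\gamma_\ep)\,d\ep<\infty$. For tracial $\mu$ this means $\chi^*(\mu)>-\infty$.
\item[(e)] $\delta^\star(\mu)=k$.
\end{enumerate}
Then $(a)\Leftrightarrow(b)\Rightarrow(c)\Rightarrow(d)\Rightarrow(e)$. In the opposite direction we have the following.
\begin{enumerate}
\item If $\mu$ satisfies (e), then $\mu^{\boxplus t}$ has all five properties for every $t>1$. More generally, if $d=k-\delta^\star(\mu)<1$, then this holds for every $t>(1-\sqrt d)^{-2}$.
\item For every $\mu\in\Dc$ there is $t_c\in[1,\infty]$ such that $\mu^{\boxplus t}$ has all five properties when $t>t_c$, and none of them when $1\leq t<t_c$.
\item If $\mu_1,\mu_2,\mu_3\in\Dc$ satisfy (d), then $\mu_1\boxplus\mu_2\boxplus\mu_3$ has all five properties.
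\end{enumerate}
\end{theorem}

For $k=1$, property (e) is the absence of atoms. Part 1 is thus a multivariate regularization theorem of the kind proved in \cite{BB}. In operator terms, compressing a tracial tuple of maximal entropy dimension by a free projection, of trace as close to $1$ as we like, produces a semicircular perturbation of another tuple (Corollary \ref{cor:compress}).

Finally we return to the map $\tilde\bb$. We call $\tilde\rho$ \textit{infinitely divisible} if $\tilde\rho^{\boxplus t}$ is integrable for every $t>0$. \textit{Boolean integrability} is defined like integrability, with Boolean cumulants in place of free ones.

\begin{theorem}
\label{thm:C}
Let $\nu\in\Dc$ and $\rho=\bb(\nu)$.
\begin{enumerate}
\item Every entire infinitesimal law $(\rho,\rho')$ is integrable if and only if $\delta^\star(\rho^{\boxplus s})=k$ for some $s\in(0,1)$.
\item The map $\tilde\bb$ sends the Boolean integrable laws $(\nu,\nu')$ bijectively onto the laws $(\rho,\rho')$ with hermitian, exponentially bounded $r'$ such that $r+hr'$ is conditionally positive for some $h>0$. All of these are infinitely divisible.
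\item Every entire infinitesimal law $(\rho,\rho')$ is infinitely divisible if and only if $\delta^\star(\rho^{\boxplus t})=k$ for all $t>0$. In that case the range in part 2 misses some infinitely divisible laws $(\rho,\rho')$. This happens, for instance, when $\rho=\gamma_1$.
\end{enumerate}
\end{theorem}

The proofs rest on one device. We regard the free cumulants as a kernel $\sR$ on pairs of words. By a formula going back to Anshelevich \cite{Ans}, the Gram matrix of the free Appell polynomials is $(1-\sR)^{-1}$. On pairs of words, therefore, free cumulants behave as Boolean cumulants do on single words. Positive kernels are closed under multiplication, and Fisher information is expressed by an inequality between kernels. Our problems then reduce to the signs of the Taylor coefficients of a few rational functions.

The paper has five further sections. Section \ref{sec:prelim} fixes definitions, and Section \ref{sec:kernels} sets up the calculus of kernels. In Section \ref{sec:integration} we prove a general integration criterion and deduce Theorem \ref{thm:A}. Sections \ref{sec:relations} and \ref{sec:BP} contain the proofs of Theorems \ref{thm:B} and \ref{thm:C}. An appendix records a standard boundedness argument.

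\section{Preliminaries}
\label{sec:prelim}

Throughout, $k\geq1$ is finite and inner products are linear in the second argument.

\subsection{Distributions and cumulants}

\begin{notation}
For a word $w=i_1\cdots i_n$ in the letters $1,\dots,k$ we put $|w|=n$, $w^*=i_n\cdots i_1$ and $x_w=x_{i_1}\cdots x_{i_n}\in\cc\langle x_1,\dots,x_k\rangle$. The empty word is $\emptyset$, and $w_S$ is the subword indexed by $S\subseteq[n]=\{1,\dots,n\}$. A function $f$ on non-empty words is \textit{hermitian} if $f(w^*)=\overline{f(w)}$. It is \textit{exponentially bounded} if $|f(w)|\leq L^{|w|}$ for some $L$.
\end{notation}

A \textit{law} is a unital linear functional $\mu$ on $\cc\langle x_1,\dots,x_k\rangle$. Its free cumulants $r=r_\mu$ are determined by the following sum over non-crossing partitions \cite{NS2}:
\begin{equation}
\label{eq:mc}
	\mu(x_w)=\sum_{\pi\in\NC(|w|)}\ \prod_{V\in\pi}r(w_V).
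\end{equation}
The Boolean cumulants $b_\mu$ are defined in the same way with interval partitions. The laws $\mu\boxplus\nu$, $\mu^{\boxplus t}$ and $\bb(\mu)$ have free cumulants $r_\mu+r_\nu$, $tr_\mu$ and $b_\mu$, respectively. For a positive semidefinite matrix $C$, the law $\gamma_C\in\Dc$ has $r(ij)=C_{ij}$ and no other non-zero free cumulants.

The set $\Dc$ is closed under $\boxplus$ and under powers $t\geq1$. Indeed, if $X$ has law $\mu$ and $p$ is a projection free from $X$ with expectation $1/t$, then $(t\,pX_ip)_i$ has law $\mu^{\boxplus t}$ in the compressed space \cite{NS1,NS2}. By \cite{BN}, the map $\bb$ is a bijection from $\Dc$ onto the set of \textit{freely infinitely divisible} laws, that is, those $\rho$ with $\rho^{\boxplus 1/n}\in\Dc$ for all $n$. Since $\NC(n)$ is invariant under rotation, a law is tracial exactly when its free cumulants are invariant under rotation of words.

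\subsection{Infinitesimal laws}

An \textit{infinitesimal law} is a pair $\tilde\mu=(\mu,\mu')$, where $\mu$ is a law and $\mu'$ is a linear functional with $\mu'(1)=0$. Its cumulants $r+\hbar r'$ and $b+\hbar b'$ are those of the $\mathbb G$-valued functional $\mu+\hbar\mu'$. Following \cite{CEP}, the infinitesimal laws $\tilde\mu^{\boxplus t}$ and $\tilde\bb(\tilde\mu)$ have free cumulants $t(r+\hbar r')$ and $b+\hbar b'$.

\begin{definition}
\label{def:inf}
Let $\tilde\mu=(\mu,\mu')$ be an infinitesimal law with $\mu\in\Dc$. We say that $\tilde\mu$ is
\begin{itemize}
\item \textit{admissible} if $r'$ is hermitian and exponentially bounded;
\item \textit{entire} if $r'$ is hermitian and $\max_{|w|=n}|r'(w)|^{1/n}\to0$ as $n\to\infty$;
\item \textit{integrable} if there is $h_0>0$ such that the law $\mu_h$ with free cumulants $r+hr'$ lies in $\Dc$ for $0\leq h\leq h_0$;
\item \textit{Boolean integrable} if the same holds for the laws with Boolean cumulants $b+hb'$.
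\end{itemize}
\end{definition}

By \eqref{eq:mc}, the derivative of $\mu_h$ at $h=0$ is $\mu'$. Any hermitian $r'$ with finite support defines an entire law.

\subsection{Free Fisher information}

Let $\partial_ix_w=\sum_{w=uiv}x_u\otimes x_v$ be the free difference quotient, and let $L^2(\mu)$ be the GNS space of $\mu\in\Dc$.

\begin{definition}
\label{def:fisher}
The law $\mu\in\Dc$ has \textit{finite free Fisher information} if there are vectors $\xi_1,\dots,\xi_k\in L^2(\mu)$, the \textit{conjugate variables}, such that $\langle\xi_i,P\rangle=(\mu\otimes\mu)(\partial_iP)$ for all polynomials $P$. We then put $I(\mu)_{ij}=\langle\xi_i,\xi_j\rangle$ and $\Phi^*(\mu)=\operatorname{Tr}I(\mu)$. Otherwise $\Phi^*(\mu)=\infty$.
\end{definition}

The matrix $I(\mu)$ is invertible, because $\langle\xi_i,x_j\rangle=\delta_{ij}$. For tracial $\mu$ this is Voiculescu's definition \cite{Voi2}. In that case the $\xi_i$ are self-adjoint, so $I(\mu)$ is real, and the non-microstates entropy is
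$$
	\chi^*(\mu)=\frac12\int_0^\infty\Big(\frac k{1+\ep}-\Phi^*(\mu\boxplus\gamma_\ep)\Big)d\ep+\frac k2\log(2\pi e).
$$
For tracial laws one has $\chi\leq\chi^*$ and $\delta_0\leq\delta^*\leq\delta^\star$ \cite{BCG,CS}. So finite microstates entropy implies (d), and $\delta_0=k$ implies (e).

\section{Free cumulants from the viewpoint of positive kernels}
\label{sec:kernels}

\subsection{The algebra of kernels}

A \textit{kernel} is a complex function on pairs of words. Kernels form an associative algebra under the product
$$
	(\sP\sQ)(u,v)=\sum_{u=u_1u_2,\ v=v_1v_2}\sP(u_1,v_1)\,\sQ(u_2,v_2).
$$
Its unit $1$ is the indicator of $(\emptyset,\emptyset)$. If the constant term $\sP(\emptyset,\emptyset)$ vanishes, then any formal power series can be evaluated at $\sP$, each entry being a finite sum.

\begin{notation}
For a finitely supported family $c=(c_u)$ we write $\sP[c]=\sum_{u,v}\overline{c_u}\,\sP(u,v)\,c_v$. We write $\sP\geq0$ if $\sP[c]\geq0$ for all $c$, and $\sP\geq\sQ$ if $\sP-\sQ\geq0$. For a $k\times k$ matrix $C$, the kernel $\sE_C$ has entries $\sE_C(i,j)=C_{ij}$ on one-letter words and vanishes elsewhere. We put $\sE=\sE_{1_k}$.
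\end{notation}

\begin{lemma}
\label{lem:cone}
Products of positive kernels are positive. Hence $f(\sP)\geq0$ whenever $\sP\geq0$ has zero constant term and $f$ has non-negative Taylor coefficients.
\end{lemma}

\begin{proof}
The number $(\sP\sQ)[c]$ is the value of the positive form $\sP\otimes\sQ$ at the finitely supported family $(u_1,u_2)\mapsto c_{u_1u_2}$.
\end{proof}

We will use this lemma without further comment.

\subsection{The Gram kernel}

Let $\mu$ be a law. For $S\subseteq[|w|]$, let $\mu_S(w)$ be the product of the moments $\mu(x_{w_J})$ over the maximal intervals $J$ of the complement of $S$. The \textit{free Appell polynomials} $A_w$ of Anshelevich \cite{Ans} are defined by the unitriangular system
\begin{equation}
\label{eq:appell}
	x_w=\sum_{S\subseteq[|w|]}\mu_S(w)\,A_{w_S},\qquad A_\emptyset=1.
\end{equation}
The sum is the one defining the coproduct in the shuffle approach to cumulants; see \cite{EPTZ}. The $A_w$ form a basis of the polynomials. If $\mu$ is hermitian, then $A_w^*=A_{w^*}$.

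\begin{notation}
We attach to $\mu$ the kernels
$$
	\sG(u,v)=\mu(A_{u^*}A_v),\qquad \sK=\sG-1,\qquad
	\sR(u,v)=\begin{cases}r(u^*v)&\text{if }u,v\neq\emptyset,\\0&\text{otherwise,}\end{cases}
$$
and add a subscript $\mu$ when needed. The kernel $\sR'$ is built from $r'$ in the same way as $\sR$ from $r$. We say that $r$ is \textit{conditionally positive} if $\sR\geq0$. Note that $\sR_{\gamma_C}=\sE_C$.
\end{notation}

The next statement is a form of Anshelevich's description of the expectations of products of Appell polynomials \cite{Ans}. We include a proof.

\begin{proposition}
\label{prop:gram}
For every law we have $\sG=(1-\sR)^{-1}$, and hence $\sR=\sK(1+\sK)^{-1}$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:appell} to both factors of $x_{u^*}x_v$. We see that $\sG$ is the unique kernel $\mathsf F$ satisfying
\begin{equation}
\label{eq:triangular}
	\mu(x_{u^*}x_v)=\sum_{S\subseteq[|u|],\ T\subseteq[|v|]}\mathsf F(u_S,v_T)\,\mu_{S^*}(u^*)\,\mu_T(v)
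	\qquad\text{for all }u,v,
\end{equation}
where $S^*$ is the mirror image of $S$.

Now expand the left-hand side by \eqref{eq:mc}. Call a block \textit{connecting} if it meets both $u^*$ and $v$. Let $S^*$ and $T$ be the sets of positions in $u^*$ and $v$ covered by connecting blocks. A non-connecting block cannot surround a point of a connecting block, since the two would cross. It therefore lies in one maximal interval of the complement of $S^*$ in $u^*$, or of $T$ in $v$. Conversely, these intervals may carry arbitrary non-crossing partitions. Summing over them gives $\mu_{S^*}(u^*)\mu_T(v)$.

The connecting blocks are linearly ordered by nesting. Listed from the innermost outwards, they correspond to factorizations $u_S=u_1\cdots u_m$ and $v_T=v_1\cdots v_m$ into non-empty words, with weight $\prod_jr(u_j^*v_j)$. The total weight is $\sum_{m\geq0}\sR^m(u_S,v_T)$. So $(1-\sR)^{-1}$ also satisfies \eqref{eq:triangular}.
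\end{proof}

\begin{remark}
The proof works with scalars in $\mathbb G$. The Gram kernel of an infinitesimal law is therefore $\sG+\hbar\sG'$, with
$$
	\sG'=\sG\,\sR'\,\sG.
$$
This has the shape of the Boolean relation $M'=(1+M)B'(1+M)$ of \cite[Section 3.3]{CEP}. The lack of a comparable free relation for ordinary generating series is discussed in \cite[Section 3.2]{CEP}.
\end{remark}

\begin{corollary}
\label{cor:positive}
A law belongs to $\Dc$ if and only if $r$ is hermitian and exponentially bounded and $(1-\sR)^{-1}\geq0$. In that case $\sK\geq0$.
\end{corollary}

\begin{proof}
For hermitian $\mu$ and $P=\sum c_uA_u$ we have $\mu(P^*P)=\sG[c]$. The first claim then follows from Lemma \ref{lem:bounded}. The row and column of $\sK$ indexed by $\emptyset$ vanish, and $\sK$ agrees with $\sG$ on non-empty words. This gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:monotone}
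If $\mu,\nu\in\Dc$ and $\sP=\sR_\mu-\sR_\nu\geq0$, then $\sK_\mu\geq\sK_\nu+\sP$.
\end{lemma}

\begin{proof}
Since $\sG_\nu\geq1$, we have $\sG_\mu=\sum_{m\geq0}\sG_\nu(\sP\sG_\nu)^m\geq\sG_\nu+\sG_\nu\sP\sG_\nu\geq\sG_\nu+\sP$.
\end{proof}

\subsection{Fisher information as a kernel inequality}

\begin{lemma}
\label{lem:fisher}
A law $\mu\in\Dc$ has finite free Fisher information if and only if $\sK\geq\ep\sE$ for some $\ep>0$. In that case, for every positive semidefinite matrix $C$,
$$
	\sK\geq\sE_C\iff C\leq I(\mu)^{-1}.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:appell}, the coefficient of $A_i$ in $x_w$ is $\sum_{w=uiv}\mu(x_u)\mu(x_v)$. Thus $(\mu\otimes\mu)(\partial_iP)=c_i$ whenever $P=\sum c_uA_u$. Put $\ell(P)=(c_1,\dots,c_k)\in\cc^k$. Since $\mu(P^*P)=|c_\emptyset|^2+\sK[c]$, the inequality $\sK\geq\sE_C$ is equivalent to
\begin{equation}
\label{eq:ell}
	\|C^{1/2}\ell(P)\|^2\leq\mu(P^*P)\qquad\text{for all }P.
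\end{equation}
Taking $C=\ep1_k$, the first claim follows from the Riesz representation theorem. When $\ell$ is bounded on $L^2(\mu)$, we have $\ell\ell^*=I(\mu)$. Then \eqref{eq:ell} says that $\|C^{1/2}I(\mu)^{1/2}\|\leq1$, which is the same as $C\leq I(\mu)^{-1}$.
\end{proof}

Lemmas \ref{lem:monotone} and \ref{lem:fisher} give the following bounds, familiar from \cite{Voi2} in the tracial case:
\begin{equation}
\label{eq:heat}
	\Phi^*(\mu\boxplus\gamma_\ep)\leq\min\{k/\ep,\ \Phi^*(\mu)\},\qquad\mu\in\Dc,\ \ep>0.
\end{equation}

\section{Integration of infinitesimal laws}
\label{sec:integration}

\subsection{A criterion for convolution powers}

\begin{theorem}
\label{thm:int}
Let $\tilde\mu$ be an admissible infinitesimal law with $\sR'\geq-\sK$. If $t>1$ and $0\leq h\leq(\sqrt t-1)^2$, then $tr+hr'$ are the free cumulants of a law in $\Dc$.
\end{theorem}

\begin{proof}
Consider the rational function
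$$
	f(y)=\Big(1-\frac{ty}{1+y}+hy\Big)^{-1}=\frac{1+y}{1-(t-1-h)y+hy^2}.
$$
The condition on $h$ gives $t-1-h\geq2\sqrt h$. The last denominator therefore factors as $(1-\alpha y)(1-\beta y)$ with $\alpha,\beta\geq0$. So $f$ has non-negative Taylor coefficients, and $f(\sK)\geq0$.

Put $\sP=\sR'+\sK\geq0$. By Proposition \ref{prop:gram} we have $1-t\sR-h\sR'=f(\sK)^{-1}-h\sP$. Hence
$$
	(1-t\sR-h\sR')^{-1}=\sum_{m\geq0}f(\sK)\big(h\,\sP f(\sK)\big)^m\geq0,
$$
and Corollary \ref{cor:positive} applies.
\end{proof}

Rescaling $r'$, we obtain the following consequence.

\begin{corollary}
\label{cor:int}
If $\tilde\mu$ is admissible and $\sR'\geq-L\sK$ for some $L>0$, then $\tilde\mu^{\boxplus t}$ is integrable for every $t>1$.
\end{corollary}

\subsection{The optimal semicircular summand}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $D=I(\mu)^{-1}$. Lemma \ref{lem:fisher} gives $-\sE_D\geq-\sK$. Apply Theorem \ref{thm:int} with $r'=-r_{\gamma_D}$ and $h=(\sqrt t-1)^2$. The resulting law is the required $\nu$. If $\mu$ is tracial, then $D$ is real symmetric, so the cumulants of $\gamma_C$ and $\nu$ are rotation invariant.

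For optimality, fix $t>1$ and put $\lambda=\sqrt t$. Let $\mu$ be the law of $k$ free copies of the Marchenko--Pastur distribution of rate $\lambda$. Thus $r(i^n)=\lambda$ for all $i$ and $n\geq1$, and mixed cumulants vanish.

We first bound $I(\mu)$. We have $\sR=\lambda\sum_i\mathsf Y_i$, where $\mathsf Y_i\geq0$ is the indicator of the pairs of non-empty powers of the letter $i$. Hence $\sK\geq\sum_i\sum_{m\geq1}\lambda^m\mathsf Y_i^m$. Given $c$, define a functional on formal power series by $\ell_i(\sum a_nz^n)=\sum a_nc_{i^n}$, and put $y=z/(1-z)$. Then $\mathsf Y_i^m[c]=|\ell_i(y^m)|^2$. Since $z=\sum_{m\geq1}(-1)^{m-1}y^m$, the Cauchy--Schwarz inequality gives
$$
	|c_i|^2=|\ell_i(z)|^2\leq\frac1{\lambda-1}\sum_{m\geq1}\lambda^m\,\mathsf Y_i^m[c].
$$
Thus $\sK\geq(\lambda-1)\sE$. So $\mu$ has finite Fisher information and $I(\mu)^{-1}\geq(\lambda-1)1_k$.

Suppose that the theorem held for $\mu$ with a factor larger than $(\lambda-1)^2$. The first marginal of $\nu$ would be a compactly supported probability measure $\sigma$ with $R$-transform $\lambda^3/(1-w)-\ep w$, for some $\ep>(\lambda-1)^3$. Let $g$ be its Cauchy transform and $a=\min\operatorname{supp}\sigma$. On $(-\infty,a)$ we have $g<0$, and analytic continuation gives $\psi(-g(x))=x$ there, where
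$$
	\psi(u)=-\frac1u+\frac{\lambda^3}{1+u}+\ep u,\qquad u>0.
$$
The maximum of $\lambda^3(1+u)^{-2}-u^{-2}$ over $u>0$ is $(\lambda-1)^3$, attained at $u=1/(\lambda-1)$. So $\psi'>0$, and $\psi$ is an analytic diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Consequently $g=-\psi^{-1}$ continues analytically to a disc around $a$, with real values on the real axis. By Stieltjes inversion $\sigma$ has no mass near $a$, a contradiction.
\end{proof}

\subsection{Convolutions of different laws}

\begin{proposition}
\label{prop:different}
Let $n\geq3$, and let $C$ be positive semidefinite. Suppose that $\mu_1,\dots,\mu_n\in\Dc$ satisfy $\sK_{\mu_j}\geq\sE_C$ for all $j$. Put $a=1/2$ if $n=3$, and $a=(\sqrt n-1)^2$ if $n\geq4$. Then $\mu_1\boxplus\cdots\boxplus\mu_n=\gamma_{aC}\boxplus\nu$ for some $\nu\in\Dc$.
\end{proposition}

\begin{proof}
Let $q(y)=1-(n-1-a)y+ay^2$. It equals $(1-y)(1-y/2)$ if $n=3$, and $(1-(\sqrt n-1)y)^2$ if $n\geq4$. In both cases the Taylor coefficients of $1/q$, and those of $1/q-1$, are non-negative and non-decreasing. Dividing such a series by $1+y$ leaves its coefficients non-negative.

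Put $\mathsf U=1+\sE_C$, $\sQ=q(\sE_C)$ and $\sP_j=\sK_{\mu_j}-\sE_C\geq0$. By the previous paragraph, $\sQ^{-1}\geq0$ and
$$
	\Pi_{ij}:=\mathsf U^{-1}(\sQ^{-1}-\delta_{ij})\geq0,\qquad1\leq i,j\leq n.
$$
We have to show that the kernel
$$
	\mathsf H=\Big(1-\sum_j\sR_{\mu_j}+a\sE_C\Big)^{-1}
	=\Big(\sum_j(\mathsf U+\sP_j)^{-1}-(n-1)+a\sE_C\Big)^{-1}
$$
is positive. When all $\sP_j$ vanish it equals $\mathsf H_0=\mathsf U\sQ^{-1}\geq0$.

We work with matrices over the algebra of kernels. Let $\mathbf P=\operatorname{diag}(\sP_1,\dots,\sP_n)$ and $\mathbf M=\mathbf P(1+\mathsf U^{-1}\mathbf P)^{-1}$, and let $\mathbf v$ be the column with all entries $\mathsf U^{-1}$. Since $(\mathsf U+\sP_j)^{-1}=\mathsf U^{-1}-\mathsf U^{-1}\mathbf M_{jj}\mathsf U^{-1}$, we have $\mathsf H^{-1}=\mathsf H_0^{-1}-\mathbf v^\top\mathbf M\mathbf v$. Also $\mathbf v\mathsf H_0\mathbf v^\top-\mathsf U^{-1}1_n=\Pi$. Therefore
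\begin{align*}
	\mathsf H&=\mathsf H_0+\mathsf H_0\mathbf v^\top\mathbf M\,(1-\mathbf v\mathsf H_0\mathbf v^\top\mathbf M)^{-1}\mathbf v\mathsf H_0
	=\mathsf H_0+\mathsf H_0\mathbf v^\top\mathbf P\,(1-\Pi\mathbf P)^{-1}\mathbf v\mathsf H_0\\
	&=\mathsf H_0+\sum_{m\geq1}\ \sum_{j_1,\dots,j_m}\sQ^{-1}\sP_{j_1}\Pi_{j_1j_2}\sP_{j_2}\cdots\Pi_{j_{m-1}j_m}\sP_{j_m}\sQ^{-1}.
\end{align*}
Every term is positive, and Corollary \ref{cor:positive} finishes the proof.
\end{proof}

\section{Relations between the regularity properties}
\label{sec:relations}

To get from property (e) to a semicircular summand, we first add a small semicircular law. We then check that Theorem \ref{thm:int} removes more than was added.

\begin{proof}[Proof of Theorem \ref{thm:B}]
We begin with the chain of implications.

\begin{itemize}
\item $(a)\Rightarrow(b)$. Integrate the entire law with $r'=-r_{\gamma_1}$.

\item $(b)\Rightarrow(a)$. For $k=1$ this follows from \cite{BV}. In general, write $\mu=\gamma_{4\eta}\boxplus\nu$ with $\eta>0$ and $\nu\in\Dc$, and let $r'$ be the infinitesimal cumulants of an entire law. The kernel $\sK_{\gamma_\eta}=\sum_{m\geq1}\eta^m\sE^m$ is diagonal, with entry $\eta^{|u|}$ at each non-empty word $u$. Moreover
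$$
	\sum_{u,v\neq\emptyset}\frac{|r'(u^*v)|^2}{\eta^{|u|+|v|}}
	\leq\sum_{n\geq2}n\,(k/\eta)^n\max_{|w|=n}|r'(w)|^2<\infty.
$$
By Cauchy--Schwarz, $\sR'\geq-L\sK_{\gamma_\eta}$ for some $L>0$. Apply Theorem \ref{thm:int} to $\gamma_\eta$ and $r'/L$, with $t=4$. It shows that $r_{\gamma_{4\eta}}+hr'$ defines a law in $\Dc$ for $0\leq h\leq1/L$. Convolving with $\nu$ gives the claim.

\item $(b)\Rightarrow(c)\Rightarrow(d)$. Both implications follow from \eqref{eq:heat}.

\item $(d)\Rightarrow(e)$. If $\liminf_{\ep\to0}\ep\Phi^*(\mu\boxplus\gamma_\ep)>0$, then the integral in (d) diverges.
\end{itemize}

\textit{Part 1.} Let $d<1$ and $t>(1-\sqrt d)^{-2}$. Then $t>1$ and $d<(\sqrt t-1)^2/t$. So we can choose $\ep>0$ such that $F=\Phi^*(\mu\boxplus\gamma_\ep)$ satisfies
$$
	\eta:=\frac{(\sqrt t-1)^2}{F}-t\ep>0.
$$
Since $I(\mu\boxplus\gamma_\ep)\leq F1_k$, Lemma \ref{lem:fisher} gives $\sK_{\mu\boxplus\gamma_\ep}\geq F^{-1}\sE$. By Theorem \ref{thm:int},
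$$
	t\,(r_\mu+\ep\,r_{\gamma_1})-\frac{(\sqrt t-1)^2}{F}\,r_{\gamma_1}=t\,r_\mu-\eta\,r_{\gamma_1}
$$
are the free cumulants of some $\nu\in\Dc$. Thus $\mu^{\boxplus t}=\gamma_\eta\boxplus\nu$.

\textit{Part 2.} Let $t_c$ be the infimum of those $s\geq1$ for which $\mu^{\boxplus s}$ satisfies (e), with $\inf\emptyset=\infty$. Below $t_c$ property (e) fails, and so do the other four. For $t>t_c$, choose such an $s<t$ and apply part 1 to $\mu^{\boxplus t}=(\mu^{\boxplus s})^{\boxplus t/s}$.

\textit{Part 3.} By \eqref{eq:heat}, the function $\ep\mapsto\Phi^*(\mu_j\boxplus\gamma_\ep)$ is non-increasing. It is integrable near $0$, so $\ep\Phi^*(\mu_j\boxplus\gamma_\ep)\to0$. Choose $\ep$ such that this quantity is at most $1/7$ for $j=1,2,3$. Then $\sK_{\mu_j\boxplus\gamma_\ep}\geq7\ep\sE$, and Proposition \ref{prop:different} gives
$$
	\mu_1\boxplus\mu_2\boxplus\mu_3\boxplus\gamma_{3\ep}=\gamma_{7\ep/2}\boxplus\nu,\qquad\nu\in\Dc.
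$$
Comparing cumulants, we get $\mu_1\boxplus\mu_2\boxplus\mu_3=\gamma_{\ep/2}\boxplus\nu$.
\end{proof}

\begin{corollary}
\label{cor:compress}
Let $X_1,\dots,X_k$ be self-adjoint elements of a tracial von Neumann algebra $(M,\tau)$ with $\delta^\star(X)=k$. Let $p\in M$ be a projection free from them, with $0<\tau(p)<1$. Then the tuple $(pX_ip)_i$ in $(pMp,\tau/\tau(p))$ has the law of $(Y_i+\sqrt\ep S_i)_i$, where $\ep>0$, $Y$ is a bounded tracial tuple, and $S$ is a standard semicircular family free from $Y$.

In particular, $(pX_ip)_i$ has bounded conjugate variables. If $k\geq2$, it generates a prime $\mathrm{II}_1$ factor without Cartan subalgebras.
\end{corollary}

\begin{proof}
Up to dilation, the compressed tuple has law $\mu^{\boxplus1/\tau(p)}$, where $\mu$ is the law of $X$. By Theorem \ref{thm:B} it has a semicircular summand. The other summand has rotation invariant cumulants and is therefore tracial. The conjugate variables of $Y+\sqrt\ep S$ are conditional expectations of the $S_i/\sqrt\ep$ \cite{Voi2}. Dabrowski and Ioana \cite{DI} proved that $W^*(Y+\sqrt\ep S)$ is a prime $\mathrm{II}_1$ factor without Cartan subalgebras, for every bounded tracial $Y$, every $\ep>0$ and every $k\geq2$.
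\end{proof}

\begin{remark}
Theorem \ref{thm:B} gives $t_c-1=O(\sqrt d)$ as $d\to0$, and this order is correct. A measure on $\mathbb R$ with a single atom, of mass $a$, has $d\leq a^2$, because its free entropy dimension is $1-a^2$ \cite{Voi1}. Its powers keep an atom for $t<1/(1-a)$ \cite{BB}, so $t_c\geq(1-\sqrt d)^{-1}$.
\end{remark}

\begin{remark}
Two questions are not settled here. We do not know whether part 3 of Theorem \ref{thm:B} holds for two different laws. Also, the summand $\nu$ is obtained from an abstract positivity argument, which provides no matrix approximations. So we make no claim about the microstates entropy of $\mu^{\boxplus t}$.
\end{remark}

\section{The infinitesimal Boolean Bercovici--Pata map and positivity}
\label{sec:BP}

In this section $\nu\in\Dc$ and $\rho=\bb(\nu)$. We write $\sR=\sR_\rho$, $\sG_s=(1-s\sR)^{-1}$ and $\sK_s=\sG_s-1$.

Realize $\nu$ by bounded self-adjoint operators $X_1,\dots,X_k$ and a unit vector $\Omega$, and let $Q$ be the projection onto $\Omega^\perp$. Put $Y_\emptyset=\Omega$ and $Y_{iu}=QX_iY_u$. Inserting $Q+(1-Q)$ between consecutive factors of a moment shows that
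$$
	b_\nu(i_1\cdots i_n)=\langle\Omega,X_{i_1}QX_{i_2}\cdots QX_{i_n}\Omega\rangle.
$$
Since $r_\rho=b_\nu$, this means that
\begin{equation}
\label{eq:boolean}
	(1+\sR)(u,v)=\langle Y_u,Y_v\rangle\qquad\text{for all words }u,v.
\end{equation}
In particular $\sR\geq0$, so $\rho^{\boxplus s}\in\Dc$ for every $s>0$.

\begin{lemma}
\label{lem:shift}
We have $\sR\leq L\,\sE(1+\sR)$, where $L=\sum_i\|X_i\|^2$.
\end{lemma}

\begin{proof}
Given $c$, put $\zeta_i=\sum_uc_{iu}Y_u$. By \eqref{eq:boolean},
$$
	\sR[c]=\Big\|\sum_iQX_i\zeta_i\Big\|^2\leq L\sum_i\|\zeta_i\|^2=L\,\big(\sE(1+\sR)\big)[c].\qedhere
$$
\end{proof}

Theorem \ref{thm:A} moves forwards along the semigroup. On the range of $\bb$ we can also move a little backwards.

\begin{proposition}
\label{prop:open}
If $\rho$ has a semicircular summand, then $\Phi^*(\rho^{\boxplus s})<\infty$ for some $s\in(0,1)$.
\end{proposition}

\begin{proof}
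Let $\gamma_{2\ep}$ be a summand of $\rho$. Then $\gamma_\ep$ is one too, so
$$
	\mathsf H_2=(1-\sR+2\ep\sE)^{-1}\geq1,\qquad\mathsf H_1=(1-\sR+\ep\sE)^{-1}\geq1.
$$
The resolvent identity $\mathsf H_1=\mathsf H_2+\ep\mathsf H_1\sE\mathsf H_2$ gives
$$
	\mathsf V:=\mathsf H_1(1-\ep\sE)=\mathsf H_2+\ep\,\mathsf H_1\sE\,(\mathsf H_2-1)\geq0.
$$
Choose $s\in(0,1)$ with $(1-s)L\leq\ep/4$. By Lemma \ref{lem:shift}, the kernel $\sP=\frac\ep4\sE(1+\sR)-(1-s)\sR$ is positive. Expanding both sides, one checks that
$$
	\big(1-\tfrac\ep4\sE\big)(1-\sR+\ep\sE)=(1-s\sR)+\sP+\tfrac\ep2\big(1-\tfrac\ep2\sE\big)\sE.
$$
Multiply by $\sG_s$ on the left and by $\mathsf H_1$ on the right. With
$$
	\mathsf W=\sG_s\big(1-\tfrac\ep2\sE\big),\qquad\mathsf N=\big(1-\tfrac\ep2\sE\big)^{-1}\sP+\tfrac\ep2\sE\geq0,
$$
the result is $\sG_s(1-\frac\ep4\sE)=(1+\mathsf W\mathsf N)\,\mathsf V\,(1-\ep\sE)^{-1}$. Hence
$$
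	\mathsf W=(1+\mathsf W\mathsf N)\,\mathsf Z,\qquad\mathsf Z=\mathsf V f(\ep\sE),\qquad f(y)=\frac{1-y/2}{(1-y)(1-y/4)}.
$$
The series $f$ has non-negative coefficients, so $\mathsf Z\geq0$. As $\mathsf N$ has zero constant term, we can solve for $\mathsf W$ and obtain $\mathsf W=\sum_{m\geq0}\mathsf Z(\mathsf N\mathsf Z)^m\geq0$. Therefore
$$
	\sG_s=\mathsf W+\tfrac\ep2\sG_s\sE\geq\tfrac\ep2\sE.
$$
Restricting to non-empty words gives $\sK_s\geq\frac\ep2\sE$, and Lemma \ref{lem:fisher} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
\textit{Part 1.} If $\rho$ satisfies (a), then it satisfies (b). By Proposition \ref{prop:open}, some $\rho^{\boxplus s}$ with $s<1$ satisfies (c), and hence (e). For the converse, apply part 1 of Theorem \ref{thm:B} to $\rho^{\boxplus s}$ with $t=1/s$.

\textit{Part 2.} We first recall why a law with hermitian, exponentially bounded free cumulants is freely infinitely divisible exactly when its cumulant kernel $\sQ$ is positive. If $\sQ\geq0$, then $(1-t\sQ)^{-1}\geq0$ for all $t>0$, so all powers of the law lie in $\Dc$. Conversely, $\sQ$ is the entrywise limit of the kernels $n\big((1-\sQ/n)^{-1}-1\big)$, which are positive under infinite divisibility.

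The maps $\bb$ and $\tilde\bb$ are bijections at the algebraic level. Let $\tilde\rho=\tilde\bb(\tilde\nu)$, so that $r_\rho+hr'=b_\nu+hb'$. By \cite{BN}, the law with these Boolean cumulants lies in $\Dc$ if and only if the law with these free cumulants is freely infinitely divisible. For $h>0$ this means that $\tilde\rho$ is admissible and $\sR+h\sR'\geq0$. Since $\sR\geq0$, this inequality passes from $h$ to all of $[0,h]$. This identifies the range. For such $h$ and any $t>0$, the cumulants $t(r_\rho+hr')$ define a law in $\Dc$. So $\tilde\rho$ is infinitely divisible.

\textit{Part 3.} Every entire law $(\rho,\rho')$ is infinitely divisible if and only if every $\rho^{\boxplus t}$ satisfies (a). By Theorem \ref{thm:B} and the identity $\rho^{\boxplus t}=(\rho^{\boxplus t/2})^{\boxplus2}$, this holds if and only if every $\rho^{\boxplus t}$ satisfies (e). It holds for $\rho=\gamma_1$, all of whose powers satisfy (b).

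It remains to find an entire law outside the range. Let $r'(1111)=-1$, and let all other infinitesimal cumulants vanish. Put $T=QX_1Q$ and fix $M>\|T\|$. Write $p_N(z)=z(1-z^2/M^2)^N=\sum_na_nz^n$. Define $c$ by $c_{1^{n+1}}=a_n$, and by $c_u=0$ for all other words. Then \eqref{eq:boolean} and the spectral theorem give
$$
	\sR[c]=\|p_N(T)Y_1\|^2\longrightarrow0\quad(N\to\infty),
	\qquad\text{while}\qquad
	\sR'[c]=-\sum_{m+n=2}a_ma_n=-1.
$$
So there is no $h>0$ with $\sR+h\sR'\geq0$.
\end{proof}

\begin{remark}
The gap in part 3 can be read off from the kernels. Let $\tilde\rho$ be admissible, and suppose that for every $s>0$ there is $L_s>0$ with
$$
	\sR'\geq-L_s\,\sK_s.
$$
Then $\tilde\rho$ is infinitely divisible, by Corollary \ref{cor:int}. When $\sR'\leq0$ this condition is also necessary, by Lemma \ref{lem:monotone}. We have $\sK_s\geq s\sR$, and $\sK_s/s\to\sR$ entrywise as $s\to0$. Hence $\tilde\rho$ is the image of a Boolean integrable law exactly when one can choose $L_s=O(1/s)$ as $s\to0$.
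\end{remark}

\appendix

\section{Appendix}
\label{sec:appendix}

The following fact is standard; compare \cite{BN}.

\begin{lemma}
\label{lem:bounded}
A law $\mu$ lies in $\Dc$ if and only if its free cumulants are hermitian and exponentially bounded, and $\mu(P^*P)\geq0$ for all polynomials $P$.
\end{lemma}

\begin{proof}
The set $\NC(n)$ is invariant under reflection, so the moments are hermitian exactly when the cumulants are. Both $|\NC(n)|$ and the absolute value of its M\"obius function are at most $4^n$ \cite{NS2}. So the moments are exponentially bounded exactly when the cumulants are. This proves necessity.

Conversely, let $\mu$ be positive with $|\mu(x_w)|\leq L^{|w|}$. Fix $P$ and $i$, and put $m_n=\mu(P^*x_i^{2n}P)$. Then $m_n\leq C_PL^{2n}$ for some constant $C_P$. By Cauchy--Schwarz, $m_n^2\leq m_0m_{2n}$. Iterating gives
$$
	m_1\leq m_0^{\,1-2^{-j}}\,(m_{2^j})^{2^{-j}}\qquad\text{for all }j\geq1.
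$$
Letting $j\to\infty$ yields $m_1\leq L^2m_0$. Thus each $x_i$ acts as a bounded self-adjoint operator on the GNS space of $\mu$.
\end{proof}

\end{document}
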